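# A short proof of corrected optimality conditions for pessimistic trilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wan, Chen and Zhao stated necessary optimality conditions for a trilevel problem with a pessimistic middle-level reply. Two examples show that their theorem is false as printed. We give an elementary proof of a corrected theorem under their smoothness, regularity, inner semicompactness and Aubin hypotheses. The correction restores a missing factor and replaces two multiplier equations by an explicit error term. If those two equations are solvable at every worst-case reply, the error vanishes and all their conditions hold, with the factor restored. When the worst-case reply is unique, this solvability is also necessary.

*Keywords:* Pessimistic trilevel optimization, bilevel programming, optimality conditions.

*2010 MSC:* 90C33, 90C30.

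## 1. Introduction

Let $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $z\in\mathbb R^p$ be the decisions of three ordered players, with objectives $f_i$ and constraint maps $g_i$ taking values in $\mathbb R^{q_i}$. Li, Wan, Chen and Zhao [10] study the problem

$$\min_{x\in X}\varphi_{pm}(x),\qquad \varphi_{pm}(x)=\max\{f_1(x,y,z):(y,z)\in\psi(x)\},\tag{1.1}$$

where

$$\psi(x)=\arg\min_{y,z}\{f_2(x,y,z):g_2(x,y,z)\le0,\ z\in\psi(x,y)\},\tag{1.2}$$

$$\psi(x,y)=\arg\min_z\{f_3(x,y,z):z\in K(x,y)\}.\tag{1.3}$$

We use the following terms.

1. The lower-level feasible set is $K(x,y)=\{z:g_3(x,y,z)\le0\}$.
2. The top-level feasible set is $X=\{x:g_1(x)\le0\}$.
3. The middle-level constraint set is $Y=\{y:g_2(x,y,z)\le0\text{ for some }x,z\}$.
4. A *worst-case reply* to $x$ is a maximizer in (1.1).

The main result of [10] is a system of necessary conditions, stated in its Theorem 3.6 for the KKT reformulation and in its Theorem 3.9 for (1.1). The argument combines subdifferential estimates for two nested value functions, taken from [3, 6], with limiting and Clarke calculus.

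**That result cannot be proved as printed, because it is false** (Examples 3.3 and 3.4). We prove a corrected version under the same hypotheses, listed as (H1)–(H5) below. It has one extra scalar factor and an error term, and the examples show that neither can be omitted. The error is zero when the equations [10, (3.35)–(3.36)] are solvable at every worst-case reply.

The proof compares a worst-case reply at $\bar x+td$ with the nearest optimal reply at $\bar x$. This gives two linear inequalities, and separation turns them into the optimality conditions. No subdifferential is used, and neither value function has to be shown Lipschitz. The only sensitivity estimate needed is proved in full.

The closest earlier results are those of Dempe, Mordukhovich and Zemkoho [4, 5] on pessimistic bilevel programs. Their value-function conditions rest on subdifferential calculus and calmness assumptions, and contain further constraint multipliers. Stein and Zemkoho [13] obtain other conditions through Wolfe duality. Our tools are classical. Lemma 2.4 is a directional bound of Gauvin–Dubeau type [7]; see [1, 11] for related sensitivity results. Its proof uses McShane's penalty method [12], which Kanzow and Schwartz [9] applied to complementarity constraints. Comparison with a nearby unperturbed solution is standard in perturbation analysis [2], and the final separation follows John [8].

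Section 2 contains the definitions and the directional bound. Section 3 gives the optimality conditions and the counterexamples. Section 4 treats existence.

## 2. Preliminaries

Norms are Euclidean, and $\mathbb B$ is the closed unit ball.

**Definition 2.1.** A set-valued map $\Xi$ is *inner semicompact* at $\bar x$ if, whenever $x_j\to\bar x$ and $\Xi(x_j)\ne\emptyset$, some selection $w_j\in\Xi(x_j)$ has a convergent subsequence.

**Definition 2.2.** The map $\Xi$ has the *Aubin property* around a point $(\bar x,w)$ of its graph if there are $\ell\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $w$ such that

$$\Xi(x)\cap V\subset\Xi(x')+\ell\|x-x'\|\mathbb B\qquad(x,x'\in U).$$

The infimum $\kappa(w)$ of such $\ell$ is the *Aubin modulus*. It is upper semicontinuous in $w$, since a constant valid at $w$ is valid at nearby points of $\Xi(\bar x)$.

Write $w=(y,z,\lambda)$, and regard $f_1,f_2$ as functions of $(x,w)$. Put

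$$G(x,w)=\big(g_2,\ \nabla_zf_3+\nabla_zg_3^\top\lambda,\ -g_3,\ \lambda\big),$$

$$D=\{(s^1,0,s^3,s^4):s^1\le0,\ s^3\ge0,\ s^4\ge0,\ (s^3)^\top s^4=0\}.$$

Replacing (1.3) by its KKT conditions gives the middle-level feasible set $S(x)=\{w:G(x,w)\in D\}$. Let

$$\varphi_{kkt}(x)=\inf_{w\in S(x)}f_2(x,w),\qquad \psi_{kkt}(x)=\arg\min_{w\in S(x)}f_2(x,w).$$

For $s\in D$, let $M(s)$ be the set of $\eta=(\eta^1,\eta^2,\eta^3,\eta^4)$ such that, for all $i$,

$$\eta^1_i\ge0,\qquad s^1_i\eta^1_i=0,\qquad s^3_i\eta^3_i=s^4_i\eta^4_i=0,\qquad \big(\eta^3_i\eta^4_i=0\ \text{ or }\ \eta^3_i,\eta^4_i\le0\big).$$

These are the M-type sign conditions of [10], where $\eta$ is written $(\eta^{g_2},\eta^{fg\lambda},\eta^{g_3},\eta^\lambda)$. Each $M(s)$ is a cone, and $M$ has closed graph.

**Lemma 2.3.** *If $s$ is a nearest point of $D$ to $h$, then $h-s\in M(s)$.*

*Proof.* The set $D$ is a product, and the claim is clear for the half-lines and for $\{0\}$. Consider a pair $(s_i^3,s_i^4)$. A positive coordinate can be moved in both directions, so the corresponding coordinate of $h-s$ vanishes. If both coordinates are zero, either can be increased, so both corresponding coordinates of $h-s$ are nonpositive. □

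Fix $\bar x$, and define

$$L(x,w,\eta)=f_2(x,w)+\eta^\top G(x,w),$$

$$\Lambda^{cm}(u)=\{\eta\in M(G(\bar x,u)):\nabla_wL(\bar x,u,\eta)=0\},$$

$$\varphi'(d)=\liminf_{t\downarrow0}\frac{\varphi_{kkt}(\bar x+td)-\varphi_{kkt}(\bar x)}{t}.$$

We call $u\in S(\bar x)$ *regular* if

$$\eta\in M(G(\bar x,u)),\quad \nabla_wG(\bar x,u)^\top\eta=0\quad\Longrightarrow\quad\eta=0.\tag{2.1}$$

This is the conjunction of [10, (3.11)] and [10, (3.12)]: the latter makes the $x$-derivative of $\eta^\top G$ vanish too, and the former then gives $\eta=0$.

**Lemma 2.4.** *Let $f_2$ and $G$ be $C^1$, and let $u\in\psi_{kkt}(\bar x)$ be regular. Then $P=\{\nabla_xL(\bar x,u,\eta):\eta\in\Lambda^{cm}(u)\}$ is nonempty and compact, and*

$$\varphi'(d)\le\max_{\xi\in P}\xi^\top d\qquad(d\in\mathbb R^n).$$

*Proof.* Let $a<\varphi'(d)$. For some $\delta>0$,

$$f_2(\bar x+td,w)-at\ge f_2(\bar x,u)\qquad\big(0\le t\le\delta,\ w\in S(\bar x+td)\big).\tag{2.2}$$

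Let $(t_j,w_j,s_j)$ minimize

$$f_2(\bar x+td,w)-at+t^2+\|w-u\|^2+\tfrac j2\|G(\bar x+td,w)-s\|^2$$

over $[0,\delta]\times(u+\mathbb B)\times D$, and put $x_j=\bar x+t_jd$. The minimum is at most $f_2(\bar x,u)$, so $G(x_j,w_j)-s_j\to0$. Every cluster point $(t,w)$ of $(t_j,w_j)$ therefore has $w\in S(\bar x+td)$, and (2.2) gives $t^2+\|w-u\|^2\le0$. Thus $(t_j,w_j)\to(0,u)$.

By Lemma 2.3, $\eta_j=j(G(x_j,w_j)-s_j)$ lies in $M(s_j)$. For large $j$, minimality in $w$ and in $t$ gives

$$\nabla_wL(x_j,w_j,\eta_j)=-2(w_j-u),\qquad \nabla_xL(x_j,w_j,\eta_j)^\top d\ge a-2t_j.$$

The $\eta_j$ are bounded, since otherwise a cluster point of $\eta_j/\|\eta_j\|$ would violate (2.1). A cluster point $\eta$ of $\eta_j$ lies in $\Lambda^{cm}(u)$ and satisfies $\nabla_xL(\bar x,u,\eta)^\top d\ge a$.

The choice $d=0$, $a=-1$ shows that $P\neq\emptyset$. The same normalization shows that the closed set $\Lambda^{cm}(u)$ is bounded. Since $a<\varphi'(d)$ was arbitrary, the bound follows. □

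## 3. Necessary optimality condition

The auxiliary problem is

$$\min_{x\in X}\varphi_{pmk}(x),\qquad\varphi_{pmk}(x)=\max_{w\in\psi_{kkt}(x)}f_1(x,w).\tag{3.1}$$

Let $\psi_{pmk}(x)$ be the set of maximizers. As the notation in (1.1) and in [10] presupposes, the maximum is taken to be attained for $x\in X$ near $\bar x$. From now on, $\nabla f_i(w)$ means $\nabla f_i(\bar x,w)$.

**Definition 3.1.** A triple $(\bar x,\bar y,\bar z)$ is a *local (global) pessimistic solution* of (1.1) if $\bar x$ is a local (global) minimizer of $\varphi_{pm}$ on $X$ and $(\bar y,\bar z)$ is a worst-case reply to $\bar x$. Solutions of (3.1) are defined in the same way.

We assume the following.

- **(H1)** $f_1,f_2,g_2$ are $C^1$, $f_3,g_3$ are $C^2$, and $g_1$ is differentiable at $\bar x$.
- **(H2)** Every point of $\psi_{pmk}(\bar x)$ is regular.
- **(H3)** $\psi_{pmk}$ is inner semicompact at $\bar x$.
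- **(H4)** $\psi_{kkt}$ has the Aubin property around $(\bar x,w)$, with modulus $\kappa(w)$, for every $w\in\psi_{pmk}(\bar x)$.
- **(H5)** If $\beta\ge0$, $g_1(\bar x)^\top\beta=0$ and $\nabla g_1(\bar x)^\top\beta=0$, then $\beta=0$.

These are the hypotheses of [10, Theorem 3.6]. We read its smoothness assumption on $f_1$ as $C^1$, since its conclusion evaluates $\nabla f_1$ at other replies. Condition (H5) is [10, (3.13)], which is stated before that theorem and used in its proof. That theorem also assumes regularity on all of $\psi_{kkt}(\bar x)$ and inner semicompactness of $\psi_{kkt}$, which we do not need.

The conclusion involves convex weights $(\sigma_l)$ and $(\rho_k)$, with $1\le k,l\le n+1$, and data

$$\begin{gathered}w_l\in\psi_{pmk}(\bar x),\qquad u_k\in\psi_{kkt}(\bar x),\qquad\eta_k\in\Lambda^{cm}(u_k),\\ \gamma_l\ge0,\qquad\beta\ge0,\qquad g_1(\bar x)^\top\beta=0.\end{gathered}\tag{3.2}$$

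Such data satisfy [10, (3.28)–(3.34)]. The equations [10, (3.35)–(3.36)] say that

$$\nabla_wf_1(w_l)=\gamma_l\nabla_wf_2(w_l)\qquad\text{for all }l.\tag{3.3}$$

The remaining condition, [10, (3.27)], is $T(1)=0$, where

$$T(c)=\nabla g_1(\bar x)^\top\beta+\sum_l\sigma_l\big[\nabla_xf_1(w_l)-\gamma_l\nabla_xf_2(w_l)\big]+c\sum_k\rho_k\nabla_xL(\bar x,u_k,\eta_k).$$

The correct coefficient is not $1$ but $\Gamma=\sum_l\sigma_l\gamma_l$. To measure the failure of (3.3), put

$$r(w)=\min_{\gamma\ge0}\|\nabla_wf_1(w)-\gamma\nabla_wf_2(w)\|,$$

and let $\gamma(w)$ be the least minimizer. Both functions are continuous wherever $\nabla_wf_2(w)\ne0$. Projection onto a ray gives

$$\gamma(w)^2\|\nabla_wf_2(w)\|^2+r(w)^2=\|\nabla_wf_1(w)\|^2.\tag{3.4}$$

**Theorem 3.2.** *Let $\bar x$ be a local minimizer of (3.1), and assume (H1)–(H5). Then there are convex weights and data (3.2), with $\gamma_l=\gamma(w_l)$ and all $u_k$ equal, such that*

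$$\|T(\Gamma)\|\le\sqrt2\,\sum_l\sigma_l\,\kappa(w_l)\,r(w_l).\tag{3.5}$$

*In particular, if $r=0$ on $\psi_{pmk}(\bar x)$, then (3.3) holds and $T(\Gamma)=0$.*

*Proof.* By (H3), some closed ball $B$ meets $\psi_{pmk}(x)$ for all $x\in X$ near $\bar x$. Otherwise there would be $x_j\to\bar x$ for which every selection tends to infinity. The set $A=\psi_{pmk}(\bar x)\cap B$ is nonempty and compact.

Choose $u\in A$ minimizing $\|\nabla_wf_2\|$ on $A$, and take $P$ from Lemma 2.4. Let $E$ be the set of vectors

$$e=\nabla_xf_1(w)+\gamma(w)\big(\xi-\nabla_xf_2(w)\big)+b,\qquad w\in A,\quad\xi\in P,\tag{3.6}$$

with $\|b\|\le\kappa(w)r(w)$. Let $I$ be the set of active indices of $g_1$ at $\bar x$.

*Step 1. If $\nabla g_1^i(\bar x)^\top d<0$ for all $i\in I$, then $e^\top d\ge0$ for some $e\in E$.*

Choose $\xi\in P$ with $\varphi'(d)\le\xi^\top d$, and choose $t_j\downarrow0$ realizing the lower limit $\varphi'(d)$. For large $j$, the point $x_j=\bar x+t_jd$ lies in $X$. Pick $w_j\in\psi_{pmk}(x_j)\cap B$ and pass to a subsequence with $w_j\to w$. Then $w\in S(\bar x)$, and

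$$f_2(\bar x,w)=\lim\varphi_{kkt}(x_j)\le\varphi_{kkt}(\bar x),\qquad f_1(\bar x,w)=\lim\varphi_{pmk}(x_j)\ge\varphi_{pmk}(\bar x).$$

Hence $w\in A$.

Let $w_j'$ be a nearest point of $\psi_{kkt}(\bar x)$ to $w_j$. By (H4), along a subsequence, $(w_j-w_j')/t_j\to v$ with $\|v\|\le\kappa(w)\|d\|$. We have

$$\begin{aligned}f_1(x_j,w_j)-f_1(\bar x,w_j')&\ge\varphi_{pmk}(x_j)-\varphi_{pmk}(\bar x)\ge0,\\ f_2(x_j,w_j)-f_2(\bar x,w_j')&=\varphi_{kkt}(x_j)-\varphi_{kkt}(\bar x).\end{aligned}$$

Divide by $t_j$ and let $j\to\infty$. Since $f_1$ and $f_2$ are $C^1$,

$$\nabla_xf_1(w)^\top d+\nabla_wf_1(w)^\top v\ge0,\qquad\nabla_xf_2(w)^\top d+\nabla_wf_2(w)^\top v\le\xi^\top d.$$

Subtracting $\gamma(w)$ times the second inequality from the first gives

$$\big[\nabla_xf_1(w)+\gamma(w)(\xi-\nabla_xf_2(w))\big]^\top d+\kappa(w)r(w)\|d\|\ge0.$$

It remains to take $b$ of length $\kappa(w)r(w)$ in the direction of $d$, or $b=0$ if $d=0$.

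*Step 2. The set $E$ is bounded, and every point of its closure $\bar E$ has the form (3.6) with $\|b\|\le\sqrt2\,\kappa(w)r(w)$.*

If $\nabla_wf_2(u)\ne0$, then $\gamma$ and $r$ are continuous on $A$. Since $\kappa$ is upper semicontinuous, $E$ is compact.

Suppose that $\nabla_wf_2(u)=0$. Then (2.1) gives $\Lambda^{cm}(u)=\{0\}$, so $P$ is a single point $\xi$. Let $w\in A$ and $d\in\mathbb R^n$. By (H4), $\psi_{kkt}(\bar x+td)$ contains a point within $(\kappa(w)+o(1))\,t\|d\|$ of $w$ as $t\downarrow0$. Therefore

$$\xi^\top d\ge\varphi'(d)\ge\nabla_xf_2(w)^\top d-\kappa(w)\|\nabla_wf_2(w)\|\,\|d\|.$$

Taking $d=\nabla_xf_2(w)-\xi$ gives $\|\xi-\nabla_xf_2(w)\|\le\kappa(w)\|\nabla_wf_2(w)\|$. By (3.4), each $e\in E$ and its associated $w$ then satisfy

$$\|e-\nabla_xf_1(w)\|\le\sqrt2\,\kappa(w)\|\nabla_wf_1(w)\|.\tag{3.7}$$

So $E$ is bounded. Now let $e_j\in E$ tend to $e$, with associated points $w_j\to w$. If $\nabla_wf_2(w)\ne0$, then $e\in E$ by continuity, as before. Otherwise $\gamma(w)=0$ and $r(w)=\|\nabla_wf_1(w)\|$, and the limit of (3.7) is the required bound.

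*Step 3. Separation.*

The convex hull of $\bar E\cup\{\nabla g_1^i(\bar x):i\in I\}$ is compact. If its point $c$ of least norm were nonzero, $d=-c$ would contradict Step 1. So the hull contains $0$, and by (H5) the total weight on $\bar E$ in a convex representation of $0$ is positive. Dividing by that weight and applying Carathéodory's theorem gives

$$\nabla g_1(\bar x)^\top\beta+\sum_{l=1}^{n+1}\sigma_le_l=0,\qquad e_l\in\bar E,$$

with $\beta$ as in (3.2). By Step 2, write $e_l$ in the form (3.6) with $w_l$, $b_l$ and $\xi_l=\nabla_xL(\bar x,u,\eta_l)$. Put $u_k=u$ and $\rho_k=\sigma_k\gamma_k/\Gamma$, or $\rho_k=\sigma_k$ if $\Gamma=0$. Then $T(\Gamma)=-\sum_l\sigma_lb_l$, which proves (3.5). □

The condition $r=0$ on $\psi_{pmk}(\bar x)$ says that the multiplier sets [10, (3.21)] are nonempty. It holds in both numerical examples of [10]. If all points of $\psi_{pmk}(\bar x)$ have the same $(y,z)$, then (3.3) itself implies this condition, so it cannot be weakened in that case.

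We now show that both corrections are needed. In the next two examples,

$$x\in\mathbb R,\quad y\in\mathbb R^2,\quad z\in\mathbb R,\qquad g_1=x-1,\quad f_3=z^2/2,\quad g_3=z-1.$$

The lower-level KKT conditions force $z=\lambda=0$, and the remaining data will give

$$\psi_{kkt}(x)=\{(x,y_2,0,0):|y_2|\le1\},\qquad\psi_{pmk}(x)=\{(x,0,0,0)\},\qquad\varphi_{pmk}(x)=x^2.$$

Thus $\bar x=0$ is the unique global minimizer, and $\beta=0$. Both solution maps are locally bounded, and $\psi_{kkt}$ has Aubin modulus $1$. The lower level is convex and satisfies Slater's condition, and $Y=\mathbb R\times[-1,1]$ is closed.

Every point of $\psi_{kkt}(0)$ is regular. Indeed, $g_3<0$ gives $\eta^3=0$, and the derivatives in $z$ and $\lambda$ then give $\eta^2=\eta^4=0$. Finally, $\eta^1=0$ because the active components of $g_2$ have independent $y$-gradients. So all hypotheses of [10, Theorems 3.6 and 3.9] hold.

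**Example 3.3 (the error term is needed).** Take

$$f_1=x^2+x-y_1-y_2^2,\qquad f_2=(y_1-x)^2,\qquad g_2=y_2^2-1.$$

On $\psi_{kkt}(0)$ we have $\nabla f_2=0$ and $\nabla_xL=0$. At the worst-case reply, $\nabla_xf_1=1$ and $\nabla_wf_1=(-1,0,0,0)$. Hence (3.3) has no solution, and $T(c)=1$ for every $c$. Adding multipliers for the constraints of $S(x)$ would not help, because $G$ involves neither $x$ nor $y_1$. Here $\kappa r=1$, so (3.5) is sharp up to the factor $\sqrt2$.

**Example 3.4 (the factor $\Gamma$ is needed, even when $r=0$).** Take

$$f_1=x^2-y_2^2,\qquad f_2=y_1,\qquad g_2=(y_2^2-1,\ x-y_1).$$

At the worst-case reply, $\nabla f_1=0$, so $r=0$ and (3.3) forces $\gamma_l=0$. The equation $\partial L/\partial y_1=0$ gives $\eta^1_2=1$, so $\nabla_xL=1$ throughout $\psi_{kkt}(0)$. Therefore $T(1)=1$, whereas $T(\Gamma)=T(0)=0$.

The first failure arises in [10, Theorem 3.5], which applies a multiplier rule to the constraint $f_2\le\varphi_{kkt}$ although multipliers need not exist. The second arises when the factor $\gamma_l$ in [10, (3.41)] is lost in passing to [10, (3.27)].

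We return to the trilevel problem, under the lower-level hypothesis of [10, Theorem 3.9].

- **(H6)** For $(x,y)\in X\times Y$, the functions $f_3(x,y,\cdot)$ and $g_3^i(x,y,\cdot)$ are $C^1$ and convex on $K(x,y)$, and $g_3(x,y,\hat z)<0$ for some $\hat z$.

**Theorem 3.5.** *Assume (H6), and let $(\bar x,\bar y,\bar z)$ be a local pessimistic solution of (1.1). Then $(\bar x,\bar y,\bar z,\bar\lambda)$ is a local pessimistic solution of (3.1) for every lower-level KKT multiplier $\bar\lambda$. If (H1)–(H5) also hold, so do all conclusions of Theorem 3.2.*

*Proof.* Let $x\in X$ and $g_2(x,y,z)\le0$, so that $y\in Y$. By the KKT theorem for convex programs under Slater's condition, $z\in\psi(x,y)$ if and only if $(y,z,\lambda)\in S(x)$ for some $\lambda$. Neither $f_1$ nor $f_2$ depends on $\lambda$. Hence, for $x\in X$,

$$\psi_{kkt}(x)=\{(y,z,\lambda)\in S(x):(y,z)\in\psi(x)\},\qquad\varphi_{pmk}(x)=\varphi_{pm}(x).\tag{3.8}$$

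This proves the first assertion, and Theorem 3.2 gives the second. □

## 4. Existence theorem of optimal solution

The existence result [10, Theorem 4.2] needs no correction. For completeness we include its standard proof.

**Theorem 4.1.** *Assume (H6), and let $f_1,f_2$ be continuous. Suppose that $X$ and all $S(x)$, $x\in X$, are nonempty and compact, and that $\psi_{kkt}$ is lower semicontinuous on $X$. Then (1.1) has a global pessimistic solution.*

*Proof.* For $x\in X$, the sets $\psi_{kkt}(x)$ and $\psi_{pmk}(x)$ are nonempty and compact. Let $x_j\to x$ in $X$ and $w\in\psi_{pmk}(x)$. Lower semicontinuity provides $w_j\in\psi_{kkt}(x_j)$ with $w_j\to w$, so

$$\liminf\varphi_{pmk}(x_j)\ge\lim f_1(x_j,w_j)=\varphi_{pmk}(x).$$

Thus $\varphi_{pmk}$ attains its minimum on $X$, and (3.8) completes the proof. □

## 5. Conclusions

The necessary conditions of [10] fail as printed. Under the hypotheses of that paper, the estimate (3.5) holds in their place, and it follows from one penalty lemma, one comparison of replies and separation. When (3.3) is solvable at every worst-case reply, it yields the full system of [10] with the factor $\Gamma$ restored.
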